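# How Much Can "Security by Obscurity" Buy? A Sharp Skill Threshold in Large Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Park model good and bad hackers who choose which system to examine. They prove that, under a tail condition, open systems are safer than closed ones once hackers are numerous, with system values and costs held fixed. We ask how much an owner can lower the risk to its own system by closing it. We work in the large-market limit of their game, where values grow in proportion to the number of hackers. The answer is set by the distribution $F$ of skill, which plays no part in their conclusion.

Suppose that more motivated hackers are at least as likely to be bad, and that the density of motivation is nonincreasing. Then closing a system, at any examination cost that no other system shares, divides the odds of a successful attack by at most
$$Z(F)=\max\Big\{1,\ \max_{w\le u}\frac{u\,(1-F(u))}{w^2f(w)}\Big\}.$$
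This constant is best possible for every $F$ with a continuous positive density $f$ on a compact interval of positive skills. It equals 1 exactly when $w(1-F(w))$ is nonincreasing, that is, when skill thins out at least as fast as Zipf's law. The same sharp constant governs the comparison of an open system with a closed one whose cost is not shared. Without the assumption on the motivation density, the threshold for that comparison becomes Lotka's inverse-square law, and the gain from closing is unbounded for every such $F$.

## 1 Introduction

> "Given enough eyeballs, all bugs are shallow." [19]

It also matters whose eyeballs find the bug first. Park and Park [17] recently made this precise. In their game, obscurity is a cost of examining a system. Highly motivated hackers are the most willing to pay that cost, and they tend to be malicious, so closed systems attract a worse crowd. Under a tail condition on motivation, and with enough hackers, every open system is less likely than every closed system to have its flaw found first by an attacker.

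Two features of this theorem leave an owner's question unanswered. First, it compares different systems within one equilibrium. An owner needs to compare one system with itself, before and after closing it, and closing it changes the equilibrium. Second, it sends the number of hackers to infinity with values and costs fixed. The fraction of hackers who examine closed systems then tends to zero, and only the extreme tail of motivation remains there.

When closed systems keep a real share of attention, a second effect appears. A cost screens on skill as well as motivation. It may remove the eager novice and keep the expert hobbyist, and so improve the crowd. *How much security can an owner buy this way, and when is the answer "none"?*

*Our contributions.* We answer this question in the limit where system values grow in proportion to the number of hackers. Throughout, the probability that a hacker is bad is nondecreasing in motivation. Skill has a continuous positive density $f$ on $[1,\gamma]$, with distribution function $F$ and tail $\bar F=1-F$. Define the *Zipf index* and the *Lotka index*
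$$Z(F)=\max\Big\{1,\max_{1\le w\le u\le\gamma}\frac{u\bar F(u)}{w^2f(w)}\Big\},\qquad L(F)=\max_{1\le w\le u\le\gamma}\frac{u^2f(u)}{w^2f(w)}.$$
For every $F$, we determine the supremum of the odds of attack when open divided by the odds of attack when closed. The closed system in question must not share its cost with another system.

| Motivation density | One system, before and after closing | Two systems, side by side |
|---|---|---|
| Nonincreasing (Theorem 1) | $Z(F)$ | $Z(F)$ |
| Arbitrary (Theorem 2) | $\infty$ | $L(F)$ |

In the first row, obscurity never helps if and only if $w\bar F(w)$ is nonincreasing. Otherwise the effect can be substantial. With skill uniform on $[1,5]$, we give a market in which closing a small system lowers its probability of attack from about 20% to about 6%.

To make "before and after" well defined, we also prove that the game has a unique equilibrium at every population size.

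*Roadmap.* Section 2 covers related work. Section 3 describes the model and Section 4 its equilibrium. Section 5 treats a simple market with three systems, and Sections 6 and 7 prove the two rows of the table. Section 8 discusses the results. The appendices prove three lemmas about equilibria.

## 2 Related Work

The closest work is Park and Park [17]. The game is theirs, as are the arguments that we adapt for existence of equilibrium and for the absence of ties between targets. They do not address uniqueness or the effect of changing a system's cost. Earlier treatments of obscurity use reliability growth [2], the costs and benefits of disclosure [20], or games of incomplete information [18]. Gal-Or, Hydari and Telang [9] model a race between white and black hats at one vendor. Flanders [7] studies obscurity in the different sense of having few users.

Sorting across contests is known to depend on the distribution of ability [3], and to be non-monotone in ability [15]. Deng et al. [6] characterize equilibria of parallel rank-by-skill contests. Ghosh and Kleinberg [10] prove uniqueness for entry into a single contest with two-dimensional types. Our uniqueness proof follows the monotonicity method of Lasry and Lions [12]. Its integration by parts is a form of one that Bayraktar and Zhang [4, Remark 3.4] use for convex rank rewards.

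That a costly action confounds two traits is the theme of Frankel and Kartik [8]. That a higher signal or stricter screen can select a worse population was shown by Chambers and Healy [5] and by Lagziel and Lehrer [11]. The reversals below are of this kind. To our knowledge, their exact size and the thresholds that exclude them are new.

## 3 Overview of Our Models

*The Players.* The number of hackers, or *hats*, is Poisson with mean $\lambda$ [16]. Each independently draws a private ethical type (bad or good), a skill $w\sim F$, and a motivation $z>0$. Skill is the contest weight of [17], scaled to have minimum 1. It is independent of the other two traits.

Motivation has a positive density $h$ on $(0,\infty)$ and distribution function $H$. A hat with motivation $z$ is bad with probability $\pi(z)$, and $\beta=\int\pi\,dH\in(0,1)$.

We always assume that $\pi$ is nondecreasing. This is the likelihood-ratio property derived in [17, Appendix B]. We call the population *regular* if $h$ is also nonincreasing, so that stronger motivations are rarer. All the motivation distributions in the numerical study of [17, Appendix E] are regular.

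*The Systems.* There are finitely many systems. System $T$ has value $V_T>0$ and examination cost $k_T\ge0$, and no two systems agree in both. It is *open* if $k_T=0$ and *closed* otherwise. A closed system is *untied* if no other system has its cost.

Each hat targets one system or abstains, which pays zero. One of the hats targeting $T$ wins it, with probability proportional to skill. The winner receives $zV_T$, and everyone who targets $T$ pays $k_T$.

*What Is a Large Market?* We set $V_T=\lambda v_T$, hold $v_T$ and $k_T$ fixed, and let $\lambda\to\infty$. The list of pairs $(v_T,k_T)$ is the *market*. Under this scaling, the total value per hat stays constant and every system keeps a positive fraction of the hats.

*How Is Security Measured?* As in [17], a successful attack is a win by a bad hat. The *risk* $r_T$ is the limiting equilibrium probability of that event. The probability of a good winner tends to $1-r_T$, so this one number settles both comparisons made in [17].

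To *close* an open system is to give it a positive cost, leaving its value and all other systems unchanged. Tildes mark quantities in the new equilibrium.

## 4 Notation and Game-Theory Preliminaries

*Notation.* Extend $f$ by zero outside $[1,\gamma]$, and put
$$g(w)=w^2f(w),\qquad \Gamma(x)=\int_0^x wf(w)\,dw,\qquad M(y)=\mathbb E[w\,\mathbf 1_{wz\le y}]=\mathbb E[wH(y/w)].$$
The function $M$ is continuous and strictly increasing, from $0$ to $M(\infty)=\mathbb E[w]$. The substitution $w=y/z$ gives
$$\int_0^c g(y/z)\,dz=y\,\bar F(y/c).\tag{1}$$

For $K\ge1$, let $\Lambda_K(x)=Kx/(1+(K-1)x)$. This map multiplies the odds $x/(1-x)$ by $K$. It is increasing and concave on $[0,1]$, it fixes $1$, and $x\le\Lambda_K(x)\le Kx$.

*Equilibrium.* A strategy gives each type a probability $\rho_T$ of targeting each system $T$. If everyone else uses it, let $W_T$ be the total skill of a hat's rivals at $T$, and set
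$$P_T(w)=\mathbb E\Big[\frac{w}{w+W_T}\Big],\qquad A_T(w)=V_TP_T(w).$$
Targeting $T$ pays $zA_T(w)-k_T$. An *equilibrium* is a strategy under which every type uses only payoff-maximizing actions.

**Lemma 1.** *For every $\lambda>0$ there is an equilibrium. Up to a null set of types, it is unique, pure, and independent of ethical type.*

Group the systems into *tiers* by cost, with costs $0=\kappa_0<\kappa_1<\dots<\kappa_n$. Let $\nu_j$ be the sum of $v_T$ over tier $j$. If no system is open, then $\nu_0=0$ and tier 0 stands for abstaining. A *ladder* consists of cutoffs $0=y_0<y_1<\dots<y_{n+1}=\infty$ and slopes $0\le a_0<\dots<a_n$ such that
$$a_j\big(M(y_{j+1})-M(y_j)\big)=\nu_j\quad(0\le j\le n),\qquad y_j(a_j-a_{j-1})=\kappa_j-\kappa_{j-1}\quad(1\le j\le n).\tag{2}$$

**Lemma 2.** *Every market has exactly one ladder. As $\lambda\to\infty$, the indicator of targeting a system $T$ in tier $j$ converges almost everywhere to the indicator of*
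$$R_T=\{(w,z):\ w\in I_T,\ \ y_j<wz<y_{j+1}\}.$$
*Within a tier, the intervals $I_T$ partition $[1,\gamma]$, with higher skills going to more valuable systems. They are determined by $\mathbb E[w\mathbf 1_{R_T}]=v_T/a_j$. The probability that $T$ has a winner tends to 1, and*
$$r_T=\mathbb E[\pi(z)\,w\mathbf 1_{R_T}]\,/\,\mathbb E[w\mathbf 1_{R_T}].$$

The proofs are in Appendices A and B. In words, hats choose a tier according to the product $wz$, and a system within it according to skill. We call $(y_j,y_{j+1})$ the *band* of the systems in tier $j$.

**Observation 1.** Define the *exposure* $q_T(z)=\int wf(w)\mathbf 1_{R_T}(w,z)\,dw$. Then $r_T=\int\pi\,d\mu_T$, where
$$d\mu_T=(a_j/v_T)\,q_T\,dH\tag{3}$$
is the law of the winner's motivation. An open system's exposure is nonincreasing and at most $\Gamma(y_1/z)$, so it vanishes for $z\ge y_1$. An untied closed system with band $(y^-,y^+)$ has exposure
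$$q(z)=\Gamma(y^+/z)-\Gamma(y^-/z)=\int_{y^-}^{y^+}g(y/z)\,\frac{dy}{y}.\tag{4}$$

**Observation 2.** Any increasing cutoffs and slopes form the ladder of some market, because (2) can be read as defining the values and costs.

**Observation 3.** Our examples use step functions $\pi$, but this is only for convenience. Given $h$, the equilibrium does not depend on $\pi$. Replacing $\pi$ by $(1-s)\pi+s\beta$ therefore replaces each risk $r$ by $(1-s)r+s\beta$. For small $s>0$, strict inequalities between risks survive. Both ethical types then have positive motivation densities with a nondecreasing, nonconstant ratio. This gives the full-support, strict-dominance and tail assumptions of [17].

## 5 Simple Model: Three Systems

Fix $y>0$ and a small $\varepsilon>0$. Consider the market with

- a small open system $O$, with $v_O=\varepsilon$;
- a large open system, of value $M(y)-\varepsilon$;
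- a closed system $C$, with $v_C=2(M(\infty)-M(y))$ and $k_C=y$.

Its ladder has cutoff $y$ and slopes $1$ and $2$. Now close $O$ at any fixed cost $k\in(0,y)$.

**Lemma 3.** *As $\varepsilon\to0$, the risks of $O$ before and after closing satisfy*
$$r_O\to\frac{\int_0^y\pi\,dH}{H(y)},\qquad \tilde r_O\to\frac{\int\pi(z)\,g(y/z)\,dH(z)}{\int g(y/z)\,dH(z)}.\tag{5}$$
*The same two limits arise for an open system and an untied closed system in a single market with four systems.*

*Proof.* Before closing, $O$ is the less valuable open system, so $I_O=[1,w_\varepsilon]$ with $w_\varepsilon\to1$. Its exposure divided by $\Gamma(w_\varepsilon)$ converges boundedly to $\mathbf 1_{z<y}$. This gives the first limit.

After closing, let $O$ have band $(y^-,y^+)$ and slope $a^*$. Since $a^*>\tilde a_0\ge(M(y)-\varepsilon)/M(\infty)$, we have $M(y^+)-M(y^-)=\varepsilon/a^*\to0$. By (2),
$$\frac{2(M(\infty)-M(y))}{M(\infty)-M(y^+)}-\frac{M(y)-\varepsilon}{M(y^-)}=\frac{k}{y^-}+\frac{y-k}{y^+}.$$
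Let $x$ be a common limit point of $y^-$ and $y^+$. The equation excludes $x=0$ and $x=\infty$. In the limit its left side increases in $x$, its right side decreases in $x$, and they agree at $x=y$. Hence $y^\pm\to y$. By (4), the new exposure divided by $\log(y^+/y^-)$ converges boundedly, almost everywhere, to $g(y/z)$. This gives the second limit.

For the last claim, apply Observation 2 with cutoffs $y,y+\varepsilon$ and slopes $1,2,3$. Split the open tier as above, and compare the small open system with the middle tier's single system. ∎

The limits do not depend on $k$. While open, the small system receives the least skilled hats. Once slightly closed, it receives those who are just short of moving to $C$.

*An example.* Let $h$ be constant on $(0,1]$, with a decreasing tail of negligible mass beyond. Let the most motivated fraction $\beta$ be bad, and take $y=1$. By (1) and (5), closing changes the risk from approximately $\beta$ to approximately $F(1/(1-\beta))$. The Zipf law $\bar F(w)=1/w$ makes these equal. For $\beta=1/5$ and skill uniform on $[1,5]$, the risk falls from about $1/5$ to about $1/16$.

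*A smooth example.* Let bad and good motivations be exponential with means 2 and 1, as in [17, Appendix E]. The two limits in (5) have odds ratio
$$\frac{2\,\mathbb E[e^{-y/w}]}{(1+e^{-y/2})\,\mathbb E[e^{-y/(2w)}]}=1+\frac y4\big(1-2\,\mathbb E[1/w]\big)+O(y^2).$$
For skill uniform on $[1,5]$, we have $\mathbb E[1/w]=(\ln5)/4<1/2$. So closing also helps here, modestly, when $y$ is small.

## 6 Generalized Model I: Many Systems

We now allow any market and any regular population.

**Theorem 1.** *Fix $F$ and $\beta$, and write $Z=Z(F)$. Parts (a) and (b) hold for every regular population, every market, and every open system $O$.*

*(a) If $O$ is closed at a cost that no other system has, then $r_O\le\Lambda_Z(\tilde r_O)$.*

*(b) If $C$ is an untied closed system, then $r_O\le\Lambda_Z(r_C)$.*

*(c) The constant cannot be improved. If $1\le K<Z$, there are regular populations and markets with $r_O>K\tilde r_O$ in (a), using three systems, and with $r_O>Kr_C$ in (b), using four.*

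*Moreover, $Z=1$ if and only if $w\bar F(w)$ is nonincreasing on $[1,\gamma]$.*

Closing a system can move every cutoff in the market. The next lemma, proved in Appendix C, controls these movements.

**Lemma 4.** *Let the population be regular. Let an open system be closed at a cost that no other system has, and let its new band be $(y^-,y^+)$ and its new slope $a^*$. Then $y^+\ge y_1$ and $a^*\ge a_0$, where $y_1$ and $a_0$ belong to the original ladder.*

We also need to turn a comparison of exposures into a comparison of risks.

**Lemma 5.** *Let $\mu$ be the winner's law of an open system. Let $\tilde\mu$ be that of an untied closed system with exposure $q$ and band $(y^-,y^+)$, possibly in another market with the same population. Suppose that, for some $K\ge1$,*

*(i) $\mu(X)\le\tilde\mu(X)$ for every Borel set $X\subseteq[y^-,\infty)$, and*

*(ii) $\int_0^t q\,dH\le K\,H(t)\,q(z)$ whenever $0<t<z<y^-$.*

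*Then $\int\pi\,d\mu\le\Lambda_K\big(\int\pi\,d\tilde\mu\big)$.*

*Proof.* We first show that
$$\mu(t,\infty)\le\Lambda_K\big(\tilde\mu(t,\infty)\big)\quad\text{for all }t>0.\tag{6}$$
For $t\ge y^-$, this follows from (i).

For $t<y^-$, let $X_1=(0,t]$ and $X_2=(t,y^-)$. Observation 1 gives $\mu(X_1)>0$ and $\tilde\mu(X_2)>0$. The open system's exposure is nonincreasing, so $\mu(X_2)H(X_1)\le\mu(X_1)H(X_2)$. Integrating (ii) over $z\in X_2$ gives $\tilde\mu(X_1)H(X_2)\le K\tilde\mu(X_2)H(X_1)$. Together these yield
$$\mu(X_2)\,\tilde\mu(X_1)\le K\,\mu(X_1)\,\tilde\mu(X_2).$$
Equivalently, $x\le\Lambda_K(\tilde x)$, where $x$ and $\tilde x$ are the conditional probabilities of $X_2$ given $X_1\cup X_2$ under the two laws.

Put $s=\mu[y^-,\infty)$ and $\tilde s=\tilde\mu[y^-,\infty)$, so that $s\le\tilde s$ by (i). By concavity and $\Lambda_K(1)=1$,
$$\mu(t,\infty)=s+(1-s)x\le\tilde s+(1-\tilde s)\Lambda_K(\tilde x)\le\Lambda_K\big(\tilde s+(1-\tilde s)\tilde x\big).$$
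This is (6).

Each set $\{\pi>\ell\}$ is empty or an upper interval, and both laws are atomless. So (6) and Jensen's inequality give
$$\int\pi\,d\mu=\int_0^1\mu\{\pi>\ell\}\,d\ell\le\int_0^1\Lambda_K\big(\tilde\mu\{\pi>\ell\}\big)\,d\ell\le\Lambda_K\Big(\int\pi\,d\tilde\mu\Big).\qquad∎$$

*Proof of Theorem 1.*

*Verifying condition (ii) with $K=Z$.* Let $0<c\le t<z<y^-<y$. Put $w=y/z$ and $u=y/c$, so that $1<w<u$. By (1),
$$\frac1c\int_0^c g(y/x)\,dx=u\bar F(u)\le Z\,g(w).$$
The inequality holds by the definition of $Z$ if $u\le\gamma$, and otherwise because $\bar F(u)=0$. Integrating against $dy/y$ over the band and using (4), we get
$$\int_0^c q(x)\,dx\le Z\,c\,q(z)\quad\text{for all }c\le t.$$
Since $h$ is nonincreasing, each nonempty set $\{x\le t:h(x)>\ell\}$ is an interval from $0$ to some $c\le t$. Integrating over $\ell>0$ gives (ii).

*Proving part (a).* Let $p$ and $q$ be the exposures of $O$ before and after closing. For $z\ge y^-$ we have $\Gamma(y^-/z)=0$, so Lemma 4 gives
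$$a^*q(z)=a^*\,\Gamma(y^+/z)\ge a_0\,\Gamma(y_1/z)\ge a_0\,p(z).$$
By (3), this is condition (i), and Lemma 5 applies.

*Proving part (b).* The band of $C$ has $y^-\ge y_1$, so $\mu_O$ vanishes on $[y^-,\infty)$. Again (i) holds.

*Proving part (c).* By continuity, choose $1<w\le u<\gamma$ with $u\bar F(u)>Kg(w)$. For small $\eta>0$, let $\pi=\mathbf 1_{z>1}$ and
$$h(z)=\begin{cases}b,&0<z\le w/u,\\ \eta,&w/u<z\le1+\eta,\\ \eta^3e^{-\theta(z-1-\eta)},&z>1+\eta.\end{cases}$$
Choose $b$ and $\theta$ so that $H(1)=1-\beta$ and the total mass is 1. Then $b\to(1-\beta)u/w$ as $\eta\to0$, and the population is regular for small $\eta$.

Apply Lemma 3 with $y=w$. By (1), the two limits in (5) are
$$\frac{\eta^2}{1-\beta}\,(1+o(1))\qquad\text{and}\qquad\frac{\eta^2g(w)}{(1-\beta)\,u\bar F(u)}\,(1+o(1)).$$
Their ratio tends to $u\bar F(u)/g(w)>K$. Taking first $\eta$ and then $\varepsilon$ small proves both claims.

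*Proving the criterion for $Z=1$.* The derivative of $w\bar F(w)$ is $\bar F(w)-wf(w)$. If $Z=1$, the choice $u=w$ shows that it is nonpositive. Conversely, if it is nonpositive, then $u\bar F(u)\le w\bar F(w)\le w^2f(w)$ for all $w\le u$. ∎

## 7 Generalized Model II: Arbitrary Motivation Densities

We now drop the assumption that $h$ is nonincreasing. The two comparisons then have different answers.

**Theorem 2.** *Fix $F$ and $\beta$, and write $L=L(F)$.*

*(a) For every population and market, every open $O$ and every untied closed $C$ satisfy $r_O\le\Lambda_L(r_C)$. If $1\le K<L$, some population and four-system market have $r_O>\Lambda_K(r_C)$.*

*(b) Let $H(z)/z\to0$ as $z\to0$, as holds for lognormal motivations. Let the most motivated fraction $\beta$ be bad. Then there is a two-system market in which closing the open system, at a cost the other system does not have, changes its risk from $r_O>0$ to $\tilde r_O=0$.*

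Note that $L=1$ exactly when $w^2f(w)$ is nonincreasing on $[1,\gamma]$. The boundary case is Lotka's inverse-square law of productivity [14].

*Proof.* (a) If $x<z<y^-<y$, then $1<y/z<y/x$, so $g(y/x)\le L\,g(y/z)$. By (4), $q(x)\le Lq(z)$. Hence condition (ii) of Lemma 5 holds with $K=L$ for every $h$. Condition (i) holds as in Theorem 1(b), and the bound follows.

For sharpness, choose $1<w<u<\gamma$ with $g(u)>Kg(w)$, and fix $t\in(1/u,1/w)$. Let $\pi=\mathbf 1_{z>t}$. Take positive densities with $H(t)=1-\beta$ that converge weakly to mass $1-\beta$ at $1/u$ and mass $\beta$ at $1/w$. With $y=1$, the odds of the two limits in (5) tend to
$$\frac{\beta}{1-\beta}\qquad\text{and}\qquad\frac{\beta\,g(w)}{(1-\beta)\,g(u)}.$$
Their ratio exceeds $K$, and Lemma 3 supplies the market.

(b) Define $t$ by $H(t)=1-\beta$, so that $\pi=\mathbf 1_{z>t}$. Since $M(\delta)\le\gamma H(\delta)=o(\delta)$, we can choose $\delta<t$ with $M(\delta)/\delta<M(t)/t$. Take
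$$v_O=M(t)-M(\delta),\qquad v_C=2(M(\infty)-M(t)),\qquad k_C=t+\delta.$$
When $O$ has cost $\delta$, the ladder has cutoffs $\delta,t$ and slopes $0,1,2$. Every hat at $O$ has $z\le wz<t$, so $\tilde r_O=0$.

When $O$ is open, suppose that $y_1\le t$. Then $a_0\ge1-M(\delta)/M(t)$ and $a_1\le2$. This gives the contradiction
$$k_C=y_1(a_1-a_0)\le t+t\,M(\delta)/M(t)<t+\delta.$$
So $y_1>t$. The exposure $\Gamma(y_1/z)$ is positive on $(t,y_1)$, and $r_O>0$. ∎

The mechanism in (b) is displacement. The new cost removes very few hats at the bottom of the band, so it barely relieves congestion, and the hats at the top leave for $C$.

### 7.1 Further remarks

*Remark 1 (Tied costs).* Theorems 1(b) and 2(a) hold for the value-weighted average risk of any closed tier, because the exposures in a tier add up to (4). They can fail for an individual tied system, for every $F$.

To see this, take any nonincreasing $h$, $\pi=\mathbf 1_{z>t}$, one open system, and cutoffs $t(1+\delta)$ and $t(1+2\delta)$. Split the middle tier between two systems with values in ratio $1:2$. As $\delta\to0$, the lowest skill at the more valuable one stays bounded away from 1, since $f$ and $h$ are bounded above and below on the relevant ranges. For small $\delta$ all its hats have $z<t$. Its risk is then zero, while the open system's risk is positive.

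*Remark 2 (Obscurity needs a more obscure neighbor).* Suppose $\pi$ is nonconstant. Open systems have nonincreasing exposure, so their risk is at most $\beta$. Systems in the costliest closed tier have nondecreasing, nonconstant exposure, so their risk exceeds $\beta$. This is the selection argument of [17], and it shows that closing can help only if some other system is costlier still.

Suppose further that values are distinct and that each owner chooses a cost to minimize its risk. The owner of a costliest closed system always gains by opening it, and nobody gains by closing when all are open. So full openness is the unique pure equilibrium among owners, whatever $F$ is.

*Remark 3 (Finite populations).* By Lemma 2 and Observation 3, our reversals occur at all sufficiently large finite $\lambda$, in games satisfying every assumption of [17, Theorem 2]. There is no contradiction, because the population threshold in that theorem depends on the values and costs. The examples show that having many hats at every system is not enough to guarantee its conclusion.

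## 8 Discussion and Open Directions

*Which skill distributions let obscurity pay?* Direct maximization gives the following values.

| Skill density on $[1,\gamma]$ | $Z(F)$ | $L(F)$ |
|---|---|---|
| Uniform | $\max\{1,\gamma^2/4\}$ | $\gamma^2$ |
| $\propto w^{-1-\alpha}$, $0<\alpha<1$ | $\max\{1,(1-\alpha)^{(1-\alpha)/\alpha}\gamma^{1-\alpha}\}$ | $\gamma^{1-\alpha}$ |
| $\propto w^{-1-\alpha}$, $\alpha\ge1$ | $1$ | $1$ |

In bug-bounty data, Maillart et al. [13] estimate a tail exponent of $1.63$ for discoveries per researcher per program. Across all programs, they find that the frequency of a researcher's $k$-th discovery decays like $k^{-1.05}$. Both exponents exceed the critical value 1, the second only narrowly. This is no more than suggestive. Discovery counts are a rough proxy for skill, the data cover only white hats, and our criterion concerns the whole distribution.

*AI.* The index responds to the shape of the skill distribution and ignores its scale. A tool that multiplies everyone's skill equally leaves $Z(F)$ unchanged. A tool that separates hats into two well-spaced groups, with very few in between, makes it large.

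*Open directions.* Our upper bounds concern the limit, and we give no rate of convergence. We also keep the assumption of [17] that skill is independent of motivation and ethical type. Finally, $Z(F)$ is a worst case over markets and motivations. It would be useful to know the best bound when the share of hats at closed systems is prescribed.

## 9 Conclusion

In large markets with regular motivations, the largest factor by which closing a system at an untied cost can divide its odds of attack is $Z(F)$, as a supremum. Such a closure never helps precisely when skill thins out at least as fast as Zipf's law. In this setting, the case against obscurity rests on a property of hackers' skill that can in principle be measured.

## Appendix A: Proof of Lemma 1

For a strategy $\rho$, let $\psi_T(t)=\lambda\,\mathbb E[\rho_T(1-e^{-tw})]$. The compound Poisson variable $W_T$ has Laplace transform $e^{-\psi_T}$, so
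$$P_T(w)=\int_0^\infty we^{-tw}e^{-\psi_T(t)}\,dt.\tag{7}$$

*Existence.* Strategies form a convex, weakly compact, weakly metrizable subset of $L^2$ of the type distribution. Weak convergence of strategies gives pointwise convergence of each $\psi_T$. By (7), it then gives uniform convergence of $P_T$ on $[1,\gamma]$.

The best responses to $\rho$ are the maximizers of the linear functional
$$\sigma\mapsto\mathbb E\Big[\sum_T\sigma_T\,\frac{zA_T(w)-k_T}{1+z}\Big].$$
They form a nonempty convex set, and the correspondence has a closed graph. The Kakutani–Fan–Glicksberg theorem [1, Corollary 17.55] states that such a correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. Changing the fixed point on a null set makes it optimal for every type.

*Uniqueness of payoffs.* Let $\rho$ and $\tilde\rho$ be equilibria. For each type, add the two inequalities saying that each strategy does at least as well as the other in its own equilibrium. The costs cancel, and dividing by $z$ gives $\sum_T(\rho_T-\tilde\rho_T)(A_T-\tilde A_T)\ge0$. Hence $\sum_TV_TD_T\ge0$, where, by (7),
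$$D_T:=\lambda\,\mathbb E[(\rho_T-\tilde\rho_T)(P_T-\tilde P_T)]=\int_0^\infty(\psi_T'-\tilde\psi_T')\big(e^{-\psi_T}-e^{-\tilde\psi_T}\big)\,dt.$$

Put $J=(e^{-\psi_T/2}-e^{-\tilde\psi_T/2})^2$. Differentiation shows that the integrand equals $-2J'-(\psi_T'+\tilde\psi_T')J$. Since $J(0)=0$,
$$D_T=-2J(\infty)-\int_0^\infty(\psi_T'+\tilde\psi_T')\,J\,dt\le0.$$
So every $D_T$ is zero. Either both $\psi_T$ and $\tilde\psi_T$ vanish, or $\psi_T'+\tilde\psi_T'>0$ everywhere and $J\equiv0$. In both cases $\psi_T=\tilde\psi_T$, and so $A_T=\tilde A_T$.

*Uniqueness of choices.* As in [17], payoff ties have probability zero. Two systems with different costs tie for at most one $z$ at each $w$. The same is true of a system and abstention. If $T$ and $S$ have equal costs, then $A_T-A_S$ is real-analytic on $(0,\infty)$ and tends to $V_T-V_S\ne0$ at infinity. It therefore has finitely many zeros in $[1,\gamma]$. So almost every $(w,z)$ has a unique best action. ∎

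## Appendix B: Proof of Lemma 2

**Observation 4.** *Suppose two ladders for the same population have the same costs and values in their top tiers, labeled $j,\dots,n$ with $j\ge1$. If $\tilde y_j<y_j$, then $\tilde a_j<a_j$.*

To see this, suppose that $\tilde y_i<y_i$ and $\tilde a_i\ge a_i$ for some $i\ge j$. The first equation of (2) gives $\tilde y_{i+1}<y_{i+1}$. If $i<n$, the second gives $\tilde a_{i+1}>a_{i+1}$. Induction leads to $\tilde y_{n+1}<\infty$, which is false.

*Uniqueness of the ladder.* If two ladders of one market had $\tilde y_1<y_1$, then
$$\tilde a_1=\nu_0/M(\tilde y_1)+\kappa_1/\tilde y_1>a_1,$$
contradicting Observation 4. So $y_1$ is unique, and (2) determines the rest from it. The following argument also proves existence.

*Every system keeps a positive share.* Take equilibria along any sequence $\lambda\to\infty$, and set $\omega_T=\mathbb E[w\rho_T]$. Pass to a subsequence on which each $\omega_T$ converges to some $\omega_T^*$.

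The number $N_T$ of rivals at $T$ is Poisson with mean $m_T\ge\lambda\omega_T/\gamma$, and $w+W_T\ge1+N_T$. Jensen's inequality and the bound $\mathbb E[1/(1+N_T)]\le1/m_T$ give
$$\frac{v_T}{\omega_T+1/\lambda}\le A_T(w)\le\frac{\gamma^2v_T}{\omega_T}.$$
Suppose some systems had $\omega_T^*=0$. Their $A_T$ would diverge while the others stayed bounded, so every type would eventually target one of them. The sum of their $\omega_T$ would then tend to $\mathbb E[w]>0$, a contradiction. So every $\omega_T^*$ is positive.

*Limiting payoffs.* The variable $W_T$ has mean $\lambda\omega_T$ and variance at most $\lambda\gamma\omega_T$. Hence $W_T/\lambda\to\omega_T^*$ in probability. Also,
$$\mathbb E[(1+N_T)^{-3}]\le\mathbb E\Big[\frac6{(N_T+1)(N_T+2)(N_T+3)}\Big]\le\frac6{m_T^3},$$
so $\lambda/(w+W_T)$ is bounded in $L^3$. Its first two moments therefore converge to $1/\omega_T^*$ and $1/(\omega_T^*)^2$. The convergence is uniform in $w\in[1,\gamma]$, by monotonicity in $w$. It follows that, uniformly,
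$$A_T(w)\to\frac{v_T}{\omega_T^*}\,w,\qquad \lambda\,\frac{d}{dw}\log\frac{A_T(w)}w=-\lambda\,\frac{\mathbb E[(w+W_T)^{-2}]}{\mathbb E[(w+W_T)^{-1}]}\to-\frac1{\omega_T^*}.\tag{8}$$

*Sorting between tiers.* Systems in one tier have the same ratio $v_T/\omega_T^*$, since one with a smaller ratio would eventually be chosen by nobody. Call the common ratio $a_j$, with $a_0=0$ if $\nu_0=0$.

The limiting payoff of tier $j$ is the line $a_jy-\kappa_j$, evaluated at $y=wz$. These lines have distinct intercepts. Tier 0 is best near $y=0$. Every other tier is strictly best on some interval, because it keeps a positive share. The intervals are ordered by cost, and consecutive lines cross at their common endpoints. This gives the second equation of (2).

Dominated convergence gives $\sum_{T\text{ in tier }j}\omega_T^*=M(y_{j+1})-M(y_j)$ for every nonempty tier. This is the first equation of (2), which is trivial for an empty tier 0.

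*Sorting within a tier.* If $v_T>v_S$ in one tier, then $\omega_T^*>\omega_S^*$. By (8), $A_T/A_S$ is strictly increasing on $[1,\gamma]$ for large $\lambda$. So the skills at which each system is best in its tier form intervals, ordered by value.

Along a further subsequence the endpoints converge. Then $\rho_T\to\mathbf 1_{R_T}$ almost everywhere, and $\mathbb E[w\mathbf 1_{R_T}]=\omega_T^*=v_T/a_j$. Because $f$ and $h$ are positive, these equations determine the intervals. All subsequential limits therefore agree.

*Risks.* By the Poisson add-one formula, as used in [17, Appendix C], a bad hat wins $T$ with probability
$$\lambda\,\mathbb E[\pi(z)\rho_TP_T(w)]=\mathbb E[\pi(z)\rho_TA_T(w)]/v_T.$$
By (8), this converges to the stated value of $r_T$. Replacing $\pi$ by 1 shows that the probability of having a winner tends to 1. ∎

## Appendix C: Proof of Lemma 4

Let $k$ be the new cost. In the original numbering, let $j$ be the first tier with $\kappa_j>k$, or $j=n+1$ if there is none. Tiers $j,\dots,n$ have the same costs and values before and after closing, and we keep their labels. Thus $\tilde y_j=y^+$.

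Let $U$ and $\tilde U$ be the upper envelopes of the payoff lines before and after closing. Both are convex, vanish at $0$, and coincide on each band with that tier's line.

*Proving $y^+\ge y_1$.* Suppose $y^+<y_1$. Then $j\le n$ and $\tilde y_j<y_j$, so Observation 4 gives $\tilde a_j<a_j$. Hence
$$\tilde U(y^+)=\tilde a_jy^+-\kappa_j<a_jy^+-\kappa_j\le U(y^+)=a_0y^+.$$

By (2), the integral $\int_0^{y^+}\tilde U'\,dM$ is the total value of the systems whose new cost is at most $k$. These include all the originally open systems, so the integral is at least $\nu_0$.

Now $\tilde U'$ is nondecreasing. The density of $M$ is $y\mapsto\mathbb E[h(y/w)]$, which is nonincreasing by regularity. Chebyshev's integral inequality gives
$$\nu_0\le\int_0^{y^+}\tilde U'\,dM\le\frac{\tilde U(y^+)}{y^+}\,M(y^+)<a_0M(y_1)=\nu_0,$$
a contradiction.

*Proving $a^*\ge a_0$.* Suppose $a^*<a_0$. Every system originally in tiers $0,\dots,j-1$ had slope at least $a_0$, and now has slope at most $a^*$. Sum value divided by slope over these systems. The sum was $M(y_j)$, it has strictly increased, and it is now at most $M(y^+)$. So $y^+>y_j$, which forces $j\le n$.

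Observation 4, with the two ladders exchanged, gives $\tilde a_j>a_j$. Since $a^*<a_0\le a_{j-1}$,
$$\kappa_j-k=y^+(\tilde a_j-a^*)>y_j(a_j-a_{j-1})=\kappa_j-\kappa_{j-1}.$$
This contradicts $k>\kappa_{j-1}$. ∎
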